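# Minimax bounds for imbalanced classification: the majority class decides how many minority examples are needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for imbalanced classification usually rest on uniform convergence over the minority class, although this is the class about which least is known. We show that this requirement can be dropped. Fix a family of classifiers and the law $\mu$ of the majority class, and let the minority law be arbitrary. Let $\phi_m$ be the expected largest overestimate of a $\mu$-probability, over the family, by a sample of $m$ *majority* points. We prove two sets of results. (1) For every family and every $\mu$, the minimax excess balanced risk with $m$ minority examples lies between $c\,\phi_m/\log^2(e/\phi_m)-1/m$ and $\phi_m/2$. The upper bound is attained by mixing majority points into the minority sample, while balanced empirical risk minimization can be inconsistent even when $\phi_m=O(m^{-1/2})$. (2) Fast rates, under margin conditions or for the logistic and squared losses, are controlled by a local complexity that also involves $\mu$ alone. Under a hard margin, such a complexity is necessary up to logarithmic factors.

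## 1 Introduction

Let $(X,Y)$ be a random pair with label $Y\in\{-1,1\}$, and suppose that $p=\mathbb P(Y=1)$ is small. The constant prediction $-1$ then has a low error rate, so classifiers are commonly compared through the balanced risk, which averages the two class-conditional risks (Menon et al., 2013). Aghbalou, Portier and Sabourin (2024) asked how many minority examples this criterion requires. For VC-type families, they showed that balanced empirical risk minimization (ERM) behaves as if the sample size were $np$. Up to logarithms, they obtained the rate $1/\sqrt{np}$, and the rate $1/(np)$ under a Bernstein condition.

Later work treats synthetic oversampling (Ahmad et al., 2025; Xia and Klusowski, 2026), class-dependent margins (Cortes et al., 2025) and label noise (Diochnos et al., 2026). These analyses control the family either for all distributions at once, as the VC dimension does, or under a distribution that includes the minority class. Lower bounds are known in particular models, such as the nonparametric model of Chatterji et al. (2022).

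The difficulty with this approach is that the two classes are not equally well known. Majority data are abundant, so assumptions on their law can be checked. The minority law is seen through a few points, may change with $n$, and may be carried by a thin set. A rich family, such as the convex sets, can be simple under the majority law and still shatter every minority sample. The bounds above then give no information.

We show that the complexity of the family under the minority law need not be controlled at all. Write $\mu$ for the majority law and $\mathcal A$ for the family of candidate positive regions, and put

$$
\phi_m=\mathbb E\sup_{A\in\mathcal A}\Big(\frac1m\sum_{i=1}^m \mathbf 1_A(W_i)-\mu(A)\Big),\qquad W_1,\dots,W_m\ \text{i.i.d. with law }\mu .
$$

This number is defined from the majority class alone. We prove that it determines, up to logarithmic factors and an additive $1/m$, the best excess risk that $m$ minority examples can guarantee.

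To our knowledge, neither direction of this statement was known. When the marginal law of $X$ is fixed, learnability is governed by covering numbers, and uniform convergence is not necessary (Benedek and Itai, 1991). The closest characterization is due to Gollakota, Klivans and Kothari (2023). They show that the Rademacher complexity under a target marginal governs *testable* learning, with a quadratic gap between the two bounds on the sample size. Their learner may reject data whose marginal differs from the target, whereas ours must succeed for every minority law.

Our tools come from several sources.

- The first rule applies the hybrid argument of Yao (1982), as used for learning by Kothari and Livni (2018), to a potential in the style of Cover (1965) and Rakhlin et al. (2012). Artificial points from a reference law also appear in smoothed online learning (Haghtalab et al., 2022), where the data must have a bounded density with respect to that law.
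- The second rule refits with the test point included, as in Haussler et al. (1994), Vovk et al. (2005) and Mourtada and Gaïffas (2022). Its criterion is the unbiased risk estimate of positive-unlabeled learning (du Plessis et al., 2015).
- The lower bounds combine the minimax form of boosting (Impagliazzo, 1995; Moran and Yehudayoff, 2016), chained mutual information (Asadi et al., 2018) and sample compression (Littlestone and Warmuth, 1986).

The contributions are as follows.

**1.** We determine the minimax excess balanced risk, up to a squared logarithm and an additive $1/m$, for every family and every majority law. For families closed under complements, consistency under relative rarity is possible exactly when the family is Glivenko–Cantelli for the majority law. Rules that return a member of the family, including reweighted and resampled ERM, cannot achieve this in general. The upper bound extends to all bounded losses.

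**2.** We obtain fast rates in terms of a local complexity under the majority law. They cover margin conditions and strongly convex losses. Under a hard margin, we prove a converse for every family whose false positive rates lie in $[1/4,3/4]$.

**Outline.** Section 2 fixes the notation. Section 3 contains the standard rates and their converse, and Section 4 the fast rates. Proofs are in the appendices.

## 2 Definitions and notation

Let $\nu$ and $\mu$ be the laws of $X$ given $Y=1$ and given $Y=-1$, on a measurable space $\mathcal X$. We write $\mu f=\int f\,d\mu$. For a score $g:\mathcal X\to\mathbb R$ and losses $\ell_+,\ell_-$ on the two classes, the balanced risk and the excess risk over a family $\mathcal G$ are

$$
\mathcal R(g)=\tfrac12\big(\nu(\ell_+\circ g)+\mu(\ell_-\circ g)\big),\qquad \mathcal E(g)=\mathcal R(g)-\inf_{g'\in\mathcal G}\mathcal R(g').
$$

The losses are assumed bounded on the values taken by the scores, and all suprema are assumed measurable.

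The *0–1 setting* is the following case. We take $\ell_+(s)=1-s$, $\ell_-(s)=s$ and $\mathcal G=\{\mathbf 1_A:A\in\mathcal A\}$, where $\mathcal A$ is a nonempty countable family of measurable sets. A score $g$ with values in $[0,1]$ is read as the probability of predicting $1$. Then

$$
2\mathcal E(g)=\sup_{A\in\mathcal A}(\nu-\mu)(A)-(\nu-\mu)g. \tag{1}
$$

**Samples.** Our rules use three independent i.i.d. samples:

- minority examples $X_1,\dots,X_m$ with law $\nu$;
- *decoys* $W_1,\dots,W_m$ with law $\mu$ and empirical measure $\mu_W$;
- reference points $V_1,\dots,V_N$ with law $\mu$ and empirical measure $\mu_V$, where $N\ge m$.

We allow $N=\infty$, meaning that $\mu_V=\mu$.

An i.i.d. sample of $n$ labeled pairs with $p\le1/3$ provides these three samples, with $m=\lfloor np/2\rfloor$. Indeed, by Chernoff's bound it contains at least $m$ positive and $2m$ negative examples with probability at least $1-2e^{-np/8}$, and we may condition on the labels. So $m$ can be read as $np/2$ throughout.

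**Complexities.** Let $\sigma_i$ be independent uniform signs. For a class $\mathcal F$ and a bounded weight $w\ge0$, define

$$
\Gamma_m(\mathcal F,w)=\mathbb E\sup_{f\in\mathcal F}\Big(\frac1m\sum_{i=1}^m\sigma_if(W_i)-\mu(wf^2)\Big),\qquad \mathfrak R_m(\mathcal F)=\Gamma_m(\mathcal F,0).
$$

These are a population version of the offset complexity of Liang et al. (2015) and the Rademacher complexity. In the 0–1 setting we also put

$$
\phi_{m,N}=\mathbb E\sup_{A\in\mathcal A}(\mu_W-\mu_V)(A),\qquad \phi_m=\phi_{m,\infty}.
$$

An empirical measure is the average of the empirical measures of its subsamples of a given size. By Jensen's inequality, $\phi_m$ is therefore nonincreasing and $\phi_{m,N}\le\phi_{m,m}$. Symmetrization gives $\phi_{m,m}\le2\mathfrak R_m(\mathcal G)$. If $\mathcal A$ is closed under complements, then $\phi_{m,N}\le\phi_m+\phi_N\le2\phi_m$.

**Minimax risk.** In the 0–1 setting, let

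$$
\mathcal M_m=\inf_{\hat g}\ \sup_{\nu}\ \mathbb E\,\mathcal E(\hat g).
$$

The supremum runs over all probability laws. The infimum runs over all rules, possibly randomized, that see $X_1,\dots,X_m$ and know $\mu$. This corresponds to infinite imbalance (Owen, 2007). A lower bound on $\mathcal M_m$ thus applies whatever the number of majority examples. Taking $\nu=\mu$ shows that $\mathcal M_m\ge0$.

Unless stated otherwise, $c$, $C$ and the constants implied by $\lesssim$ are positive and universal.

**Motivating examples.**

1. *Thin minority classes.* Normal operating data may have a bounded density, while failures occur along a curve or a surface. Let $\mathcal A$ be the convex polytopes with rational vertices. Every compact convex set is a decreasing limit of these, so the benchmark is the best convex region. This family shatters every finite subset of a sphere.
2. *Exceedances.* As in Aghbalou et al. (2024), let $Y=1$ when some variable exceeds a threshold that grows with $n$. A density bound on $X$ passes to $\mu$ with a factor $1/(1-p)$, but it passes to $\nu$ only with a factor $1/p$.

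## 3 Standard learning rates with an arbitrary minority class

### 3.1 An upper bound free of the minority law

We begin with the 0–1 setting. For a tuple of points of any length $k$, put

$$
\Psi(z_1,\dots,z_k)=\sup_{A\in\mathcal A}\Big(\sum_{i=1}^k\mathbf 1_A(z_i)-m\,\mu_V(A)\Big).
$$

Adding one point increases $\Psi$ by an amount in $[0,1]$. The *decoy rule* averages this increase over mixtures of minority examples and decoys:

$$
\hat g=\frac1m\sum_{t=1}^m g_t,\qquad g_t(x)=\Psi(X_{<t},x,W_{>t})-\Psi(X_{<t},W_{>t}). \tag{2}
$$

Here $X_{<t}=(X_1,\dots,X_{t-1})$ and $W_{>t}=(W_{t+1},\dots,W_m)$. The rule has no tuning parameter. If $t$ is drawn at random, a prediction costs two weighted ERM computations.

**Theorem 3.1.** *For every $\mathcal A$, $\mu$ and $\nu$, the rule (2) satisfies*

$$
\mathbb E\,\mathcal E(\hat g)\le\tfrac12\phi_{m,N}.
$$

*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

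$$
\mathcal E(\hat g)\le\tfrac12\phi_{m,N}+2\sqrt{\frac{\log(1/\delta)}{m}}.
$$

For VC dimension $d$, the expected excess risk is thus $O(\sqrt{d/(np)})$. The theorem also covers the first motivating example. Suppose that $\mu$ has a bounded density on a bounded subset of $\mathbb R^d$. Known bounds for convex sets give $\phi_{m,N}=O(m^{-1/2})$ for $d=2$ (van der Vaart and Wellner, 1996, Corollary 2.7.9 and Theorem 2.14.2), and $\phi_{m,N}=O(m^{-2/(d+1)})$ for $d\ge4$ (Han, 2021). These rates now hold uniformly over all minority laws.

**Remark 3.1.** By McDiarmid's inequality, the statistic $\sup_A(\mu_W-\mu_V)(A)$ is within $\sqrt{\log(2/\delta)/m}$ of $\phi_{m,N}$ with probability at least $1-\delta$. A sufficient minority sample size can therefore be computed before any minority example is collected.

### 3.2 A lower bound for every family and every majority law

The following is our main result.

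**Theorem 3.2.** *For every $\mathcal A$, every $\mu$ and every $m\ge1$,*

$$
\frac{c\,\phi_m}{\log^2(e/\phi_m)}-\frac1m\ \le\ \mathcal M_m\ \le\ \frac{\phi_m}{2},
$$

*where the first fraction is read as $0$ when $\phi_m=0$.*

*Sketch of proof.* We deduce uniform convergence from the existence of a rule with excess risk of order $r$. Let $A$ be the set on which $\mu_W-\mu$ is largest. We run the rule on artificial minority laws, obtained from $\mu$ by moving a mass of order $r$ from $A^c$ to $A$. A vote among logarithmically many runs recovers $A$ up to $\mu$-measure $\varepsilon$.

Because the artificial laws are close to $\mu$, the vote carries information of order only $mr^2/\varepsilon$ about the decoys, up to logarithms. Chaining over $\varepsilon$ then controls the empirical process down to the scale $r$. A last vote, with mass moved onto the decoys themselves, handles the part of $A$ that has small $\mu$-measure but may contain many decoys. The full proof is in Appendices B.2 and B.3.

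**Corollary 3.3.** *Let $\mathcal A$ be closed under complements, and fix $\mu$. Let $p=p_n\le1/3$ satisfy $np_n\to\infty$. The following are equivalent.*

1. *Some sequence of rules $\hat g_n$ based on $n$ labeled pairs satisfies $\sup_\nu\mathbb E\,\mathcal E(\hat g_n)\to0$.*
2. *The family $\mathcal A$ is Glivenko–Cantelli for $\mu$, that is, $\mathbb E\sup_A|\mu_W(A)-\mu(A)|\to0$ as $m\to\infty$.*

*When these hold, the decoy rule achieves the first property without knowing $\mu$.*

For such families, the decoy rule with $2m$ majority examples has expected excess risk at most $\phi_m$. It is therefore minimax for every $\mu$ at once, up to the gap in Theorem 3.2, even in comparison with rules that know $\mu$.

Some logarithmic factor is unavoidable. The next example shows that the exponent $2$ cannot be lowered below $1$.

**Proposition 3.4.** *Let $\mu$ be uniform on $\{1,\dots,m\}$, and let $\mathcal A$ consist of the singletons. For large $m$, we have $m\phi_m\gtrsim\log m/\log\log m$ and $m\mathcal M_m\lesssim\log\log m$.*

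### 3.3 Comparison with balanced ERM

Balanced ERM minimizes $m^{-1}\sum_i\mathbf 1_{A^c}(X_i)+\mu_V(A)$ over $\mathcal A$, where $V_1,\dots,V_N$ is now the whole majority sample. It does not satisfy a bound like Theorem 3.1.

**Proposition 3.5.**

1. *Let $\mu$ be uniform on $[-2,2]^2$, let $\nu$ be uniform on the unit circle, and let $\mathcal A$ be the rational convex polygons. Then $\inf_A\mathcal R(\mathbf 1_A)\le\pi/32$. If $m\to\infty$ and $m^5\le N<\infty$, every balanced ERM $\hat A$ satisfies $\liminf\mathbb E\,\mathcal R(\mathbf 1_{\hat A})\ge1/2$.*
2. *There are $\mathcal A$ and $\mu$, with $\phi_{m,N}=0$ for all $m$ and $N$, such that every rule with values in $\mathcal G$ has $\sup_\nu\mathbb E\,\mathcal E=1/2$ for every $m$.*

The first part applies when $p=n^{-a}$ with $4/5<a<1$. Balanced ERM is then asymptotically no better than a coin toss, while the decoy rule has excess risk $O(1/\sqrt{np})$. The second part covers any resampling scheme that is followed by ERM over $\mathcal A$.

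### 3.4 General losses

Put $\Delta=\ell_--\ell_+$. For $z\in\mathcal X^m$, let $g_z$ minimize over $\mathcal G$ the criterion

$$
\mathcal C_z(g)=\frac1m\sum_{i=1}^m\ell_+(g(z_i))+\frac12\,\mu_V(\Delta\circ g).
$$

We assume that minimizers exist and are selected measurably, in a way that does not depend on the order of $z$. For a countable family one may instead take the first $\eta$-minimizer in a fixed enumeration. This adds at most $2\eta$ to the upper bounds of Theorems 3.6, 4.1 and 4.3.

Let $\xi_1,\dots,\xi_m$ be independent fair coins in $\{0,1\}$. Put $Z_i=W_i$ if $\xi_i=1$, and $Z_i=X_i$ otherwise. The *refitted decoy rule* is

$$
\tilde g(x)=g_{(Z_1,\dots,Z_{m-1},x)}(x). \tag{3}
$$

Thus the decoys and the test point are all fitted as minority examples. The second term of the criterion corrects for the decoys.

**Theorem 3.6.** *For every bounded loss and every $\mathcal G$, $\mu$ and $\nu$,*

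$$
\mathbb E\,\mathcal E(\tilde g)\le\tfrac32\,\mathfrak R_m(\Delta\circ\mathcal G).
$$

No convexity or continuity of the loss is needed. In the 0–1 setting, $\tilde g$ takes values in $\{0,1\}$.

## 4 Fast rates with an arbitrary minority class

The rule (3) attains fast rates without modification. We first consider the 0–1 setting. A set $A^*$ is a *balanced Bayes set* if $\nu\ge\mu$ on $A^*$ and $\nu\le\mu$ on its complement, as measures. Let $\varrho$ be the density with respect to $\mu$ of the absolutely continuous part of $\nu$, and define the margin

$$
w=\min(|\varrho-1|,1).
$$

The density $\varrho$ may be unbounded, and $\nu$ may have a singular part.

**Theorem 4.1.** *Suppose that $\mathcal A$ contains a balanced Bayes set $A^*$, and let $\mathcal F=\{\mathbf 1_A-\mathbf 1_{A^*}:A\in\mathcal A\}$. Then*

$$
\mathbb E\,\mathcal E(\tilde g)\le12\,\Gamma_m(\mathcal F,w/24).
$$

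**Corollary 4.2.** *In addition, let $\alpha>0$, $\theta\in(0,1)$ and $K_0\ge1$. Suppose that $\mu(w\le t)\le K_0t^\alpha$ for all $t>0$, and that the $L_1(\mu)$ bracketing entropy of $\mathcal A$ at each scale $\varepsilon$ is at most $K_0\varepsilon^{-\theta}$. Then*

$$
\mathbb E\,\mathcal E(\tilde g)\le C_{\alpha,\theta,K_0}\;m^{-\frac{1+\alpha}{2+\alpha+\alpha\theta}}.
$$

This is the rate of Mammen and Tsybakov (1999), who assume that both classes have bounded densities. It applies to planar convex sets with $\theta=1/2$.

We next give a converse under a hard margin, in the sense of Massart and Nédélec (2006). Define $\mathcal M_m(h)$ like $\mathcal M_m$, but restrict $\nu$ to the laws for which some $A^*\in\mathcal A$ satisfies

$$
\nu\ge(1+h)\mu\ \text{ on }A^*,\qquad \nu\le(1-h)\mu\ \text{ outside }A^*.
$$

The local version of $\phi_m$ is

$$
\phi_m(h)=\sup_{A_0\in\mathcal A}\mathbb E\sup_{A\in\mathcal A}\Big((\mu_W-\mu)(\mathbf 1_A-\mathbf 1_{A_0})-h\,\mu(A\triangle A_0)\Big).
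$$

**Theorem 4.3.** *Suppose that $1/4\le\mu(A)\le3/4$ for all $A\in\mathcal A$. Let $0<h\le1/8$ and $L_m=\log(e+m)$. Then*

$$
\frac{\phi_m(ChL_m^2)}{CL_m^2}-\frac1{mh}\ \le\ \mathcal M_m(h)\ \le\ 4\,\phi_m(h/16)+\frac{16}{mh}.
$$

The restriction on $\mu(A)$ is used only for the lower bound. We end with convex surrogate losses, for which the model need not be well specified.

**Theorem 4.4.** *Let $\mathcal G$ be a convex family of scores with values in $[-U,U]$. Suppose that, on this interval, $\ell_+$ is $\lambda$-strongly convex and $\Delta(s)=bs$ for some $b>0$. Put $\Lambda=3b+4\lambda U$. For every $\nu$ and every $g^*\in\mathcal G$,*

$$
\mathbb E\,\mathcal R(\tilde g)-\mathcal R(g^*)\le\Lambda\,\Gamma_m\Big(\mathcal G-g^*,\frac{\lambda}{4\Lambda}\Big).
$$

*If $\mathcal G$ lies in a vector space of dimension $d$, the right-hand side is at most $\Lambda^2d/(\lambda m)$.*

**Example 4.1.** The squared loss $\ell_\pm(s)=(1\mp s)^2$ has $b=4$ and $\lambda=2$. The logistic loss $\ell_\pm(s)=\log(1+e^{\mp s})$ has $b=1$ and $\lambda=1/(2+2\cosh U)\le1/(4U)$, so that $\Lambda\le4$. In both cases the criterion $\mathcal C_z$ is convex.

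*Discussion.* For constrained linear logistic regression, the excess risk is at most $16d/(\lambda m)$. The fast rate of Aghbalou et al. (2024) concerns the risk weighted by the empirical class frequency. It contains a logarithm and a ratio of eigenvalues of the class-conditional second moment matrices. Our bound concerns the balanced risk itself and has neither factor. On the other hand, their result holds with high probability and for ERM, while ours holds in expectation and for the rule (3).

## 5 Conclusion

The number of minority examples needed to compete with a family of classifiers is governed by the empirical process of the majority class. This holds for each family and each majority law, and the relevant quantity can be estimated without minority data. Attaining it in general requires a rule that leaves the family.

Three questions remain. The best exponent of the logarithm in Theorem 3.2 lies between $1$ and $2$. Our lower bounds concern only the 0–1 loss. Our fast rates hold in expectation, and versions with high probability would be useful.

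## Appendix A. Auxiliary results

We freely use the inequalities of Hoeffding, Azuma, McDiarmid, Chernoff and Pinsker, and the bound $\mathrm{KL}\le\chi^2$; see Boucheron et al. (2013). In the first two lemmas, $(W_i,\zeta_i)_{i\le m}$ are i.i.d. pairs with $W_i\sim\mu$ and $\zeta_i\in\{0,1\}$. The variable $\zeta_i$ may depend on $W_i$.

**Lemma A.1.** *Let $\mathcal F$ be uniformly bounded, and let $\psi$ be $a$-Lipschitz on an interval containing its values. Put $S(f)=m^{-1}\sum_i\zeta_i\psi(f(W_i))$. Then*

$$
\mathbb E\sup_{f\in\mathcal F}\big(S(f)-\mathbb ES(f)-2a\,\mu(wf^2)\big)\le2a\,\Gamma_m(\mathcal F,w).
$$

*The same bound holds for $S(f)=-a\,\mu_Vf$.*

*Proof.* Introduce an independent copy of the sample, symmetrize, and split the offset equally between the two copies. This bounds the left-hand side by

$$
2\,\mathbb E\sup_f\Big(\frac1m\sum_i\sigma_i\zeta_i\psi(f(W_i))-a\,\mu(wf^2)\Big).
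$$

We now use the contraction lemma of Meir and Zhang (2003). It states that if $|u_i(f)-u_i(f')|\le|v_i(f)-v_i(f')|$ for all $i,f,f'$, then $\mathbb E_\sigma\sup_f(k(f)+\sum_i\sigma_iu_i(f))\le\mathbb E_\sigma\sup_f(k(f)+\sum_i\sigma_iv_i(f))$ for any function $k$. Applied conditionally on the sample, it replaces $\zeta_i\psi(f(W_i))$ by $af(W_i)$, which proves the first claim. For the second claim, Jensen's inequality reduces to $N=m$, which is the case $\zeta_i=1$ and $\psi(t)=-at$. ∎

**Lemma A.2.** *Let $\mathcal F=\{\mathbf 1_A-\mathbf 1_{A^*}:A\in\mathcal A\}$ with $A^*\in\mathcal A$. Suppose that $\mathbb E\zeta_1\le1/2$, and put $S(f)=m^{-1}\sum_i\zeta_if(W_i)$. For every $t>0$,*

$$
\mathbb E\sup_{f\in\mathcal F}\big(S(f)-\mathbb ES(f)-2t\,\mu f^2\big)\le\phi_m(t)+\frac1{4mt}.
$$

*Proof.* Let $\mathcal B$ be generated by all the $\zeta_i$ and by those $W_i$ with $\zeta_i=1$. Let $\mu_0$ be the law of $W_1$ given $\zeta_1=0$, so that $\mu_0\le2\mu$. With $D=m^{-1}\sum_i\zeta_i-\mathbb E\zeta_1$, we have

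$$
S(f)-\mathbb ES(f)=\mathbb E[(\mu_W-\mu)f\mid\mathcal B]+D\,\mu_0f.
$$

Assign the offset $t\,\mu f^2$ to each term. By Jensen's inequality, the first contributes at most $\phi_m(t)$. Since $|\mu_0f|\le2\mu f^2\le2$, the second contributes at most $\mathbb E(2|D|-t)_+\le\mathbb ED^2/t\le1/(4mt)$. ∎

The last lemma collects standard facts on mutual information, in the spirit of Russo and Zou (2016).

**Lemma A.3.** *Let $\mathcal X$ be finite, let $W=(W_1,\dots,W_m)$, and let $T,T'$ be random variables with finitely many values.*

1. *For every law $Q$, we have $I(W;T)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(T\mid W)\,\|\,Q)$. If $T$ and $T'$ are independent given $W$, then $I(W;T,T')\le I(W;T)+I(W;T')$.*
2. *If $\mathbb Ee^{F(W,t)}\le1$ for every fixed $t$, then $\mathbb EF(W,T)\le I(W;T)$.*
3. *Let $f_T:\mathcal X\to[-1,1]$ be determined by $T$. If $\mathbb E\operatorname{Var}_\mu f_T\le v$ and $I(W;T)\le I$, then*
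$$
\mathbb E(\mu_W-\mu)f_T\le2\sqrt{vI/m}+2I/m.
$$

*Proof.* In part 1, the expected divergence exceeds $I(W;T)$ by $\mathrm{KL}(\mathrm{law}(T)\|Q)$. Applying this to $(T,T')$, with $Q$ the product of the two marginals, gives subadditivity. Part 2 is the Donsker–Varadhan inequality for the joint law of $(W,T)$ against the product of its marginals.

For part 3, let $0<s\le1/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, part 2 applies to

$$
F(W,t)=sm(\mu_W-\mu)f_t-s^2m\operatorname{Var}_\mu f_t.
$$

It gives the bound $sv+I/(sm)$, and we optimize over $s$. ∎

## Appendix B. Standard rates proofs

### B.1 Proof of Theorem 3.1

By (2), we have $g_t(X_t)-g_t(W_t)=\Psi(X_{\le t},W_{>t})-\Psi(X_{<t},W_{\ge t})$. These differences telescope:

$$
\sum_{t=1}^m\big(g_t(X_t)-g_t(W_t)\big)=\Psi(X_1,\dots,X_m)-\Psi(W_1,\dots,W_m).
$$

Fix $A\in\mathcal A$, and let $\nu_X$ be the empirical measure of the minority sample. Since $\Psi(X_1,\dots,X_m)\ge m(\nu_X-\mu_V)(A)$, we get

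$$
\begin{aligned}
(\nu-\mu)(\mathbf 1_A-\hat g)\le{}&\sup_{A'\in\mathcal A}(\mu_W-\mu_V)(A')+(\nu-\nu_X)(A)+(\mu_V-\mu)(A)\\
&+\frac1m\sum_t\big(g_t(X_t)-\nu g_t\big)+\frac1m\sum_t\big(\mu g_t-g_t(W_t)\big).
\end{aligned}
$$

Given the decoys and the reference points, the fourth term is an average of martingale differences. Given the minority sample and the reference points, so is the fifth, with time running from $m$ down to $1$. The last four terms therefore have mean zero. The first has mean $\phi_{m,N}$, and (1) gives the bound in expectation.

Each of the last four terms is sub-Gaussian with parameter $1/(2\sqrt m)$. By bounded differences, the centered first term is sub-Gaussian with parameter $\sqrt2/(2\sqrt m)$. By Hölder's inequality, sub-Gaussian parameters add. So with probability at least $1-\delta$, the right-hand side is at most

$$
\phi_{m,N}+(1+2\sqrt2)\sqrt{\log(1/\delta)/m}.
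$$

Since $1+2\sqrt2<4$, it remains to choose $A$ close enough to the supremum in (1). ∎

### B.2 Intermediate results for the lower bounds

We treat Theorems 3.2 and 4.3 together. Fix $\gamma\in[0,1/2]$, and for $A\in\mathcal A$ define the probability law

$$
\nu_A=\big(1+\gamma(\mathbf 1_A-\mu(A))\big)\mu .
$$

It satisfies $\nu_A\ge\mu/2$ everywhere, $\nu_A\ge\mu$ on $A$, and $\nu_A\le\mu$ on $A^c$. Let $\mathcal P_\gamma$ be the set of laws $\nu$ such that, for some $A\in\mathcal A$, we have $\nu\ge\nu_A$ on $A$ and $\nu\le\nu_A$ on $A^c$. Theorem 3.2 uses only $\gamma=0$, for which $\nu_A=\mu$.

Averaging a rule over its internal randomness does not change its expected risk. We may thus view a rule as a fixed map that sends a sample $S\in\mathcal X^m$ to a function $H_S:\mathcal X\to[0,1]$. Write $\bar H_\nu=\mathbb E_{S\sim\nu^{\otimes m}}H_S$. By (1), the rule has expected excess risk at most $r/2$ under $\nu$ exactly when

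$$
(\nu-\mu)(\mathbf 1_A-\bar H_\nu)\le r\qquad\text{for all }A\in\mathcal A. \tag{4}
$$

**Reduction to a finite space.** By monotone convergence, $\phi_m$ and $\phi_m(h)$ are the suprema of their values over finite subfamilies of $\mathcal A$. Fix such a subfamily. Let $\mathcal X'$ be the set of cells of positive $\mu$-measure in the partition that it generates.

A law $\nu'$ on $\mathcal X'$ lifts to the law $\sum_{E\in\mathcal X'}\nu'(E)\mu(\cdot\mid E)$ on $\mathcal X$. Lifting preserves membership in $\mathcal P_\gamma$. Define a rule on $\mathcal X'$ as follows: replace each observed cell $E$ by an independent draw from $\mu(\cdot\mid E)$, apply $H$, and average the output over each cell with respect to $\mu$. This rule satisfies (4) for $\nu'$ whenever $H$ satisfies it for the lift.

Hence we may assume that $\mathcal X$ is finite and that $\mu$ charges every point.

**Proposition B.1.** *Let $r\ge1/m$ and $L=\log(e+1/r)$. Suppose that some rule satisfies (4) for all $\nu\in\mathcal P_\gamma$. Fix $A_0\in\mathcal A$, let $A=A(W)\in\mathcal A$ be any function of the decoys, and put $v=\mathbb E\operatorname{Var}_\mu(\mathbf 1_A-\mathbf 1_{A_0})$. Then*

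$$
\mathbb E(\mu_W-\mu)(A)\lesssim L^2(r+\gamma v)+\sqrt{v/m}.
$$

The claim is trivial if $r>1/16$. We assume that $r\le1/16$ and set

$$
\kappa=8r,\qquad J=\lceil8L\rceil .
$$

The proof rests on a voting construction. Let $A\in\mathcal A$, let $\tau$ be a probability law on $\mathcal X$, and let $2\kappa\le\varepsilon\le1$. Call a pair $\pi=(\pi_+,\pi_-)$ of probability laws *admissible* if

$$
\pi_+\le\varepsilon^{-1}\mathbf 1_A\,\tau,\qquad \pi_-\le\varepsilon^{-1}\mathbf 1_{A^c}\,\mu .
$$

For such a pair, put

$$
\nu_\pi=\nu_A+\kappa(\pi_+-\pi_-).
$$

Since $\kappa\pi_-\le\mu/2\le\nu_A$, this is a probability law, and it belongs to $\mathcal P_\gamma$.

**Lemma B.2.** *Suppose that $\tau(A)\ge\varepsilon$ and $\mu(A^c)\ge\varepsilon$. There is a finitely supported distribution on admissible pairs with the following property. Independently for $j=1,\dots,J$, draw a pair $\pi_j$ from it and then a sample $S_j\sim\nu_{\pi_j}^{\otimes m}$. The set*

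$$
B=\Big\{x:\frac1J\sum_{j=1}^JH_{S_j}(x)\ge\frac12\Big\}
$$

*satisfies*

$$
\mathbb E\,\tau(A\setminus B)\le2\varepsilon,\qquad \mathbb E\,\mu(B\setminus A)\le2\varepsilon. \tag{5}
$$

*Proof.* The admissible pairs form a nonempty compact convex set. For $f:\mathcal X\to[0,1]$, consider the biaffine payoff

$$
G(\pi,f)=\pi_+(1-f)+\pi_-f .
$$

At each point, $\nu_A-\mu$ and $\mathbf 1_A-f$ have the same sign. Therefore $(\nu_\pi-\mu)(\mathbf 1_A-f)\ge\kappa\,G(\pi,f)$. By (4), it follows that $G(\pi,\bar H_{\nu_\pi})\le r/\kappa=1/8$ for every admissible $\pi$.

By the minimax theorem, some function in the closed convex hull of the $\bar H_{\nu_\pi}$ has payoff at most $1/8$ against all admissible pairs. Hence some finite convex combination $f$ of the $\bar H_{\nu_\pi}$ has payoff at most $1/4$ against all of them. Its weights define the required distribution.

The set $A\cap\{f<3/4\}$ has $\tau$-measure less than $\varepsilon$. Otherwise, conditioning $\tau$ on it would give an admissible $\pi_+$ with $\pi_+(1-f)>1/4$. In the same way, $A^c\cap\{f>1/4\}$ has $\mu$-measure less than $\varepsilon$.

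For each $x$, the variables $H_{S_j}(x)$ are i.i.d. in $[0,1]$ with mean $f(x)$. Outside the two exceptional sets, Hoeffding's inequality gives $\mathbb P(x\in A\triangle B)\le e^{-J/8}\le r\le\varepsilon$. This proves (5). ∎

We extend the construction to two degenerate cases. If $\tau(A)<\varepsilon$, put $B=\varnothing$. If $\tau(A)\ge\varepsilon>\mu(A^c)$, put $B=\mathcal X$. In both cases (5) still holds. We call $B$ the *vote for $(A,\tau,\varepsilon)$*, and a *flag* records which of the three cases occurs.

*Proof of Proposition B.1.* Put $\varepsilon_k=2^{k+1}\kappa$. Let $K$ be the largest integer with $\varepsilon_K\le\max(v,\varepsilon_0)$. Then $K\ge0$, $\varepsilon_K\le1$, $v\le2\varepsilon_K$ and $K+1\lesssim L$. Given $W$, construct independently:

- the votes $B_k$ for $(A,\mu,\varepsilon_k)$, where $0\le k\le K$;
- the vote $B^*$ for $(A,\mu_W,\varepsilon_0)$.

We have $A\subset B_0\cup(B^*\setminus B_0)\cup(A\setminus B^*)$ and $\mu(A)\ge\mu(B_0)-\mu(B_0\setminus A)$. By (5),

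$$
\mathbb E(\mu_W-\mu)(A)\le\mathbb E(\mu_W-\mu)(B_0)+\mathbb E\,\mu_W(B^*\setminus B_0)+4\varepsilon_0. \tag{6}
$$

**Step 1: the information carried by $B_k$.** Let $T_k$ consist of the flag and the $J$ samples used for $B_k$. In the degenerate cases, draw these samples from $\nu_{A_0}$. The set $B_k$ is a function of $T_k$ alone.

For a pair admissible for $(A,\mu,\varepsilon_k)$, the laws $\pi_+$ and $\pi_-$ have disjoint supports and are both at most $\mu/\varepsilon_k$. Since $\nu_{A_0}\ge\mu/2$,

$$
\chi^2(\nu_\pi\|\nu_{A_0})\le4\gamma^2\operatorname{Var}_\mu(\mathbf 1_A-\mathbf 1_{A_0})+\frac{8\kappa^2}{\varepsilon_k}.
$$

Apply Lemma A.3(1), with $Q$ the product of a uniform flag and $\nu_{A_0}^{\otimes mJ}$. By convexity and additivity of the divergence,

$$
I(W;T_k)\le\log3+mJ\Big(4\gamma^2v+\frac{8\kappa^2}{\varepsilon_k}\Big). \tag{7}
$$

**Step 2: chaining.** Put $B_{K+1}=A_0$ and $f_k=\mathbf 1_{B_k}-\mathbf 1_{B_{k+1}}$. By (5), we have $\mathbb E\,\mu(A\triangle B_k)\le4\varepsilon_k$ for $k\le K$. For $k<K$, this gives $\mathbb E\operatorname{Var}_\mu f_k\le12\varepsilon_k$. For $k=K$, it gives $\mathbb E\operatorname{Var}_\mu f_K\le8\varepsilon_K+2v\le12\varepsilon_K$.

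The function $f_k$ is determined by $(T_k,T_{k+1})$, or by $T_K$ when $k=K$. By (7) and subadditivity, the corresponding mutual information is at most a constant times $1+mL(\gamma^2v+r^2/\varepsilon_k)$. Lemma A.3(3) yields

$$
\begin{aligned}
\mathbb E(\mu_W-\mu)f_k&\lesssim\sqrt{\frac{\varepsilon_k}m}+\gamma\sqrt{Lv\varepsilon_k}+r\sqrt L+\frac1m+L\gamma^2v+\frac{Lr^2}{\varepsilon_k}\\
&\lesssim\sqrt{\frac{\varepsilon_k}m}+L(r+\gamma v).
\end{aligned}
$$

The second line uses $1/m\le r\le\varepsilon_k\le v+16r$. We now sum over $k$. The square roots form a geometric series, whose last term is at most $\sqrt{v/m}+4r$. Since $\mathbb E(\mu_W-\mu)(A_0)=0$,

$$
\mathbb E(\mu_W-\mu)(B_0)\lesssim\sqrt{v/m}+L^2(r+\gamma v). \tag{8}
$$

**Step 3: encoding the vote $B^*$.** For this vote, $\pi_+$ is carried by the decoys, so the samples contain copies of decoys. We encode such a copy by its index.

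For a pair admissible for $(A,\mu_W,\varepsilon_0)$, put $a_i=\pi_+(\{W_i\})/(m\,\mu_W(\{W_i\}))$. Then $\pi_+=\sum_ia_i\delta_{W_i}$ and $\kappa a_i\le1/m$. Put also $u=\nu_A-\kappa\pi_-$, a nonnegative measure of mass $1-\kappa$.

Draw a *symbol* from the disjoint union $\mathcal X\sqcup\{1,\dots,m\}$, giving probability $u(x)$ to the point $x$ and probability $\kappa a_i$ to the index $i$. Replacing each index $i$ by $W_i$ turns a symbol into a draw from $\nu_\pi$. We generate the $J$ samples for $B^*$ in this way.

Let $q$ be the law that gives probability $(1-\kappa)\nu_{A_0}(x)$ to $x$ and probability $\kappa/m$ to $i$. In the divergence from the law of a symbol to $q$, the indices contribute at most $\kappa\log(1/\kappa)\le\kappa L$. Using $\log t\le t-1$, the points contribute

$$
\begin{aligned}
\sum_xu(x)\log\frac{u(x)}{(1-\kappa)\nu_{A_0}(x)}&\le\kappa+\sum_xu(x)\Big(\frac{u(x)}{\nu_{A_0}(x)}-1\Big)\\
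&=\sum_x\frac{(u(x)-\nu_{A_0}(x))^2}{\nu_{A_0}(x)}\\
&\le4\gamma^2\operatorname{Var}_\mu(\mathbf 1_A-\mathbf 1_{A_0})+2\kappa .
\end{aligned}
$$

Let $T^*$ consist of the flag and the $mJ$ symbols. In the degenerate cases, draw the symbols from $q$. As in Step 1,

$$
I(W;T^*)\le\log3+mJ\big(4\gamma^2v+2\kappa+\kappa L\big). \tag{9}
$$

**Step 4: the residual set.** Put $T=(T_0,T^*)$ and $E=B^*\setminus B_0$. Let $\mathcal I$ be the set of indices that occur in $T^*$. Each symbol is an index with probability $\kappa$, so $\mathbb E|\mathcal I|\le mJ\kappa$.

The set $E$ is a function of $T$ and of $(W_i)_{i\in\mathcal I}$. Define

$$
F(W,T)=\sum_{i\notin\mathcal I}\mathbf 1_E(W_i)-2m\,\mu(E).
$$

Fix a value $t$ of the second argument, and let $W\sim\mu^{\otimes m}$. Given $(W_i)_{i\in\mathcal I}$, the set $E$ is fixed and the other decoys are i.i.d. with law $\mu$. Since $1+(e-1)\mu(E)\le e^{2\mu(E)}$, we get $\mathbb Ee^{F(W,t)}\le1$. By Lemma A.3(2),

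$$
\mathbb E\,\mu_W(E)\le J\kappa+2\,\mathbb E\,\mu(E)+\frac{I(W;T)}m .
$$

Now $E\subset(B^*\setminus A)\cup(A\setminus B_0)$, so $\mathbb E\,\mu(E)\le4\varepsilon_0$ by (5). Together with (7) and (9), this gives

$$
\mathbb E\,\mu_W(E)\lesssim L^2(r+\gamma v).
$$

Inserting this bound and (8) into (6) completes the proof. ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.3

A rule that knows $\mu$ can simulate its decoys. The upper bound of Theorem 3.2 is therefore Theorem 3.1 with $N=\infty$.

For the lower bound, put $r=2\mathcal M_m+1/m\le2$. Some rule satisfies (4) for all $\nu$. After the reduction to a finite space, let

$$
s=\max_{A_1,A_2\in\mathcal A}\operatorname{Var}_\mu(\mathbf 1_{A_1}-\mathbf 1_{A_2}).
$$

Apply Proposition B.1 with $\gamma=0$ and with $A(W)$ a maximizer of $(\mu_W-\mu)(A)$. This gives $\phi_m\lesssim rL^2+\sqrt{s/m}$.

We claim that $\sqrt{s/m}\le32r$. This is clear if $s\le1/m$. Otherwise, take $A_1,A_2$ attaining $s$, and let $f$ be $\mathbf 1_{A_1}-\mathbf 1_{A_2}$ minus its $\mu$-mean. Then $|f|\le2$ and $\mu f^2=s$. The differences of values of $f$ are integers, so

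$$
\mu|f|\le\mathbb E|f(W_1)-f(W_1')|\le\mathbb E\big(f(W_1)-f(W_1')\big)^2=2s,
$$

where $W_1'$ is an independent copy of $W_1$.

Put $a=1/(4\sqrt{ms})\le1/4$ and $\nu_\pm=(1\pm af)\mu$. Adding (4) for $(\nu_+,A_1)$ and for $(\nu_-,A_2)$ gives

$$
as-a\,\mu\big(f(\bar H_{\nu_+}-\bar H_{\nu_-})\big)\le2r.
$$

By Pinsker's inequality, each $\nu_\pm^{\otimes m}$ is within total variation $\sqrt{ma^2s/2}$ of $\mu^{\otimes m}$. Hence $|\bar H_{\nu_+}-\bar H_{\nu_-}|\le\sqrt2/4$ pointwise. The left-hand side is then at least $as(1-\sqrt2/2)\ge as/4=\sqrt{s/m}/16$, which proves the claim.

We have shown that

$$
\phi_m\lesssim r\log^2(e+1/r).
$$

This holds for all finite subfamilies, and therefore for $\mathcal A$. In particular $\phi_m\lesssim\sqrt r$, so $\log(e+1/r)\lesssim\log(e/\phi_m)$ when $\phi_m>0$. It follows that $r\gtrsim\phi_m/\log^2(e/\phi_m)$, which is the lower bound of Theorem 3.2.

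For Corollary 3.3, closure under complements gives $\phi_m=\mathbb E\sup_A|\mu_W(A)-\mu(A)|$. If $\phi_m\to0$, use the decoy rule with $m=\lfloor np_n/2\rfloor$. Its expected excess risk is at most $\phi_m+2e^{-np_n/8}$, which tends to zero.

Conversely, $n$ labeled pairs can be simulated from $n$ minority examples when $\mu$ and $p_n$ are known. The first property thus implies $\mathcal M_n\to0$, and Theorem 3.2 then implies $\phi_n\to0$. ∎

### B.4 Proof of Proposition 3.4

The number $m\phi_m+1$ is the expected maximal load when $m$ balls are thrown into $m$ bins. It is at least of order $\log m/\log\log m$ (Raab and Steger, 1998).

For the bound on $\mathcal M_m$, take two disjoint subsamples of size $m'=\lfloor m/2\rfloor$. Given an integer $t\ge1$, predict $1$ at the points that occur at least $t$ times in the second subsample. Put $G_t(y)=\mathbb P(\mathrm{Bin}(m',y)\ge t)$, $\nu_i=\nu(\{i\})$ and $u=\max_i\nu_i$. For this rule, the expectation of $(\nu-\mu)g$ is

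$$
\sum_i\Big(\nu_i-\frac1m\Big)\big(G_t(\nu_i)-G_t(1/m)\big).
$$

Every term is nonnegative, because $G_t$ is nondecreasing. Keep only a term with $\nu_i=u$, and use $G_t(1/m)\le1/t!$. This gives

$$
2\,\mathbb E\,\mathcal E\le u\big(1-G_t(u)\big)+\frac u{t!}.
$$

If $m'u\ge2t$, the first term is at most $4/m'$ by Chebyshev's inequality. Otherwise it is at most $2t/m'$.

Let $t_1=O(\log\log m)$ be the least integer with $t_1!\ge\log^2m$, and let $t_2=\lceil\log m\rceil$. Use $t_2$ if some point occurs at least $\log^2m$ times in the first subsample, and use $t_1$ otherwise. For large $m$, Chernoff's bound shows that the following holds outside an event of probability $1/m$.

- If $t_2$ is used, then $m'u\ge\frac12\log^2m\ge2t_2$. The bound above is then at most $4/m'+1/m$.
- If $t_1$ is used, then $m'u\le2\log^2m$. The bound above is then at most $(2t_1+6)/m'$.

The two subsamples are independent, so the expected excess risk is $O(t_1/m)$. ∎

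### B.5 Proof of Proposition 3.5

*Part 1.* The unit disc has balanced risk $\pi/32$, and it is a decreasing limit of members of $\mathcal A$.

On a finite set, every compact convex set has the same trace as some member of $\mathcal A$. So $\hat A$ also minimizes the empirical criterion among all compact convex sets. Comparison with the disc shows that, with probability tending to one, $\hat A$ contains at least two minority examples. Let $H$ be the convex hull of the minority examples in $\hat A$. By optimality, $\hat A\setminus H$ contains no majority example.

Let $z\sim\nu$ be a new point. With probability tending to one, $|z-X_i|\ge m^{-1.1}$ and $|X_i-X_j|\ge m^{-2.1}$ for all $i\ne j$. The area of a triangle inscribed in the unit circle is a quarter of the product of its sides. Each triangle $zX_iX_j$ thus has $\mu$-measure at least $m^{-4.3}/64$. The probability that one of them has no majority example in its interior is at most $m^2\exp(-Nm^{-4.3}/64)$, which tends to zero.

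Suppose that $z\in\hat A$. Let $X_i,X_j$ be the two vertices of $H$ adjacent to $z$ along the circle. The interior of the triangle $zX_iX_j$ lies in $\hat A\setminus H$, so it contains no majority example. Therefore $\mathbb E\,\nu(\hat A)=\mathbb P(z\in\hat A)\to0$, and the claim follows.

*Part 2.* Let $\mathcal X=\{0,1,2,\dots\}$ and $\mu=\delta_0$. Split the positive integers into blocks $D_k$ with $|D_k|=k^2$. Let $\mathcal A$ consist of the $k$-element subsets of $D_k$, for all $k\ge1$. All these sets are $\mu$-null, so $\phi_{m,N}=0$.

Let $\nu$ be uniform on a uniformly chosen $k$-element subset of $D_k$. The best risk in the family is zero. Given the sample, each unobserved point of $D_k$ lies in the support of $\nu$ with probability at most $1/k$. A member of $\mathcal A$ has at most $k$ points in $D_k$, so any rule $\hat A$ with values in $\mathcal A$ has $\mathbb E\,\nu(\hat A)\le(m+1)/k$. Now let $k\to\infty$. ∎

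### B.6 Proof of Theorem 3.6

Write $Z=(Z_1,\dots,Z_m)$. The pair $(Z_m,\xi_m)$ is independent of $\tilde g$, and it is a draw from the balanced mixture of the two classes. Since $\tilde g(Z_m)=g_Z(Z_m)$,

$$
\mathbb E\,\mathcal R(\tilde g)=\mathbb E\big[\ell_+(g_Z(Z_m))+\xi_m\Delta(g_Z(Z_m))\big].
$$

The pairs $(Z_i,\xi_i)$ are i.i.d. and independent of the reference points, and $g_Z$ does not depend on their order. We may therefore average over the index. This gives

$$
\mathbb E\,\mathcal R(\tilde g)=\mathbb E\big[\mathcal C_Z(g_Z)+D(\Delta\circ g_Z)\big],\qquad D(f)=\frac1m\sum_i\xi_if(W_i)-\frac12\mu_Vf.
$$

For a fixed $g^*\in\mathcal G$, we have $\mathbb E\,\mathcal C_Z(g^*)=\mathcal R(g^*)$ and $\mathbb E\,D(\Delta\circ g^*)=0$. Hence

$$
\mathbb E\,\mathcal R(\tilde g)-\mathcal R(g^*)=\mathbb E\big[\mathcal C_Z(g_Z)-\mathcal C_Z(g^*)+D(\Delta\circ g_Z-\Delta\circ g^*)\big]. \tag{10}
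$$

The difference of the criteria is nonpositive, so the right-hand side is at most $\mathbb E\sup_gD(\Delta\circ g)$. With $\sigma_i=2\xi_i-1$,

$$
D(f)=\frac1{2m}\sum_i\sigma_if(W_i)+\frac12(\mu_W-\mu_V)f.
$$

The first term contributes $\frac12\mathfrak R_m(\Delta\circ\mathcal G)$. For the second, Jensen's inequality reduces to $N=m$, and symmetrization bounds its contribution by $\mathfrak R_m(\Delta\circ\mathcal G)$. ∎

## Appendix C. Fast rates proofs

### C.1 Proof of Theorem 4.1

In the 0–1 setting, $\Delta(s)=2s-1$. For $f=\mathbf 1_A-\mathbf 1_{A^*}$, put

$$
j(f)=\mathcal C_Z(\mathbf 1_A)-\mathcal C_Z(\mathbf 1_{A^*})=\mu_Vf-\frac1m\sum_if(Z_i).
$$

The function $\hat f=g_Z-\mathbf 1_{A^*}$ satisfies $j(\hat f)\le0$. By (10),

$$
\mathbb E\,\mathcal E(\tilde g)=\mathbb E\big[j(\hat f)+2D(\hat f)\big]\le\mathbb E\sup_{f\in\mathcal F}\big(2D(f)-j(f)\big),
$$

and

$$
2D(f)-j(f)=\frac1m\sum_i(1-\xi_i)f(X_i)+\frac3m\sum_i\xi_if(W_i)-2\mu_Vf.
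$$

Let $\nu^\circ=\min(\varrho,2)\mu$. Then $\nu^\circ\le\nu$, with equality outside $A^*$. Keep each $X_i$ independently with probability $(d\nu^\circ/d\nu)(X_i)$. Almost surely, the discarded points lie in $A^*$, where every $f\in\mathcal F$ is nonpositive. Removing them can only increase the first sum.

Call the resulting sum $S_1(f)$, and put $S_2(f)=m^{-1}\sum_i\xi_if(W_i)$. We have shown that

$$
\mathbb E\,\mathcal E(\tilde g)\le\mathbb E\sup_{f\in\mathcal F}\big(S_1(f)+3S_2(f)-2\mu_Vf\big). \tag{11}
$$

As a process in $f$, $S_1$ has the same law as $m^{-1}\sum_i\zeta_if(W_i)$, where $\mathbb P(\zeta_i=1\mid W_i)=\min(\varrho(W_i),2)/2$. Note that $\mathbb E\zeta_i\le1/2$. For fixed $f$, the expression inside the supremum in (11) has mean

$$
\tfrac12(\nu^\circ-\mu)f=-\tfrac12\,\mu(wf^2). \tag{12}
$$

Center the three terms of (11), and distribute (12) among them in the proportions $1:3:2$. Apply Lemma A.1 to each, with the weight $w/24$ and with $a=1,3,2$ respectively. The three bounds add up to $12\,\Gamma_m(\mathcal F,w/24)$. ∎

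### C.2 Proof of Corollary 4.2

In this proof, constants may depend on $\alpha$, $\theta$ and $K_0$. If $f\in\mathcal F$ has $\mu f^2=y$, then $\mu(wf^2)\ge t(y-K_0t^\alpha)$ for every $t>0$. Taking $t=(y/2K_0)^{1/\alpha}$ gives $\mu(wf^2)\gtrsim y^{1+1/\alpha}$.

Let $Z(y)$ be the supremum of $|m^{-1}\sum_i\sigma_if(W_i)|$ over $f\in\mathcal F$ with $\mu f^2\le y$. The $L_2$ bracketing entropy at scale $\delta$ is $O(\delta^{-2\theta})$. For $y\le2$, the bracketing maximal inequality and the Hoffmann-Jørgensen inequality (van der Vaart and Wellner, 1996, Lemma 3.4.2 and Proposition A.1.6) give

$$
\mathbb EZ(y)\lesssim\frac{y^{(1-\theta)/2}}{\sqrt m}+\frac{y^{-\theta}}m,\qquad \mathbb EZ(y)^2\lesssim(\mathbb EZ(y))^2+\frac1{m^2}.
$$

Put $y_0=m^{-\alpha/(2+\alpha+\alpha\theta)}$ and $R=y_0^{1+1/\alpha}$. Then $y_0^{1+\theta}\ge1/m$ and $y_0^{1-\theta}/m=R^2$. So $\mathbb EZ(2^jy_0)^2\lesssim2^{j(1-\theta)}R^2$ whenever $j\ge0$ and $2^jy_0\le2$.

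Split $\mathcal F$ into dyadic shells according to $\mu f^2$, and use $(z-a)_+\le z^2/(4a)$. We obtain

$$
\Gamma_m(\mathcal F,w/24)\lesssim R+\sum_{j\ge1}\frac{2^{j(1-\theta)}R^2}{2^{j(1+1/\alpha)}R}\lesssim R.
$$

Since $R=m^{-(1+\alpha)/(2+\alpha+\alpha\theta)}$, Theorem 4.1 gives the result. ∎

### C.3 Proof of Theorem 4.3

*Upper bound.* Use (11) with $N=\infty$. Since $w\ge h$, the mean (12) is at most $-\frac h2\mu f^2=-8t\,\mu f^2$, where $t=h/16$. Assign the offset $2t\,\mu f^2$ to $S_1$ and the offset $6t\,\mu f^2$ to $3S_2$. Lemma A.2 gives

$$
\mathbb E\,\mathcal E(\tilde g)\le4\Big(\phi_m(t)+\frac1{4mt}\Big)=4\,\phi_m(h/16)+\frac{16}{mh}.
$$

If exact minimizers do not exist, use $\eta$-minimizers and let $\eta\to0$.

*Lower bound.* Take $\gamma=4h\le1/2$. Since $1/4\le\mu(A)\le3/4$, we have $\nu_A\ge(1+h)\mu$ on $A$ and $\nu_A\le(1-h)\mu$ on $A^c$. Every law in $\mathcal P_\gamma$ is thus allowed in the definition of $\mathcal M_m(h)$. Proposition B.1 applies with $r=2\mathcal M_m(h)+1/m$, and $L\le L_m$.

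Reduce to a finite space and fix $A_0$. For any choice of $A=A(W)$, put $y=\mathbb E\,\mu(A\triangle A_0)$. Then $v\le y$ and $\sqrt{y/m}\le hy+1/(mh)$. Since $\mathbb E(\mu_W-\mu)(A_0)=0$, the proposition gives

$$
\mathbb E(\mu_W-\mu)(\mathbf 1_A-\mathbf 1_{A_0})\le CL_m^2\Big(\mathcal M_m(h)+\frac1{mh}+hy\Big).
$$

Choose $A(W)$ to attain the inner supremum in the definition of $\phi_m(ChL_m^2)$. Subtracting $ChL_m^2\,y$ and taking the supremum over $A_0$, we get

$$
\phi_m(ChL_m^2)\le CL_m^2\Big(\mathcal M_m(h)+\frac1{mh}\Big).
$$

This is the stated lower bound. ∎

### C.4 Proof of Theorem 4.4

Put $\hat f=g_Z-g^*$. The family $\mathcal G$ is convex, $\Delta$ is linear and $\ell_+$ is $\lambda$-strongly convex. By optimality of $g_Z$, for $0<t<1$,

$$
\mathcal C_Z(g_Z)\le(1-t)\,\mathcal C_Z(g_Z)+t\,\mathcal C_Z(g^*)-\frac{\lambda t(1-t)}{2m}\sum_i\hat f(Z_i)^2.
$$

Rearrange, divide by $t$ and let $t\to0$. Keeping only the decoys in the sum, we obtain

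$$
\mathcal C_Z(g_Z)-\mathcal C_Z(g^*)\le-\frac\lambda{2m}\sum_i\xi_i\hat f(W_i)^2.
$$

Let $\psi(s)=bs-\lambda s^2/2$, which is $(b+2\lambda U)$-Lipschitz on $[-2U,2U]$. By (10),

$$
\mathbb E\,\mathcal R(\tilde g)-\mathcal R(g^*)\le\mathbb E\sup_{f\in\mathcal G-g^*}\Big(\frac1m\sum_i\xi_i\psi(f(W_i))-\frac b2\,\mu_Vf\Big).
$$

For fixed $f$, the expression in parentheses has mean $-\frac\lambda4\mu f^2$. Center its two terms, and apply Lemma A.1 with the weight $\lambda/(4\Lambda)$ and with $a=b+2\lambda U$ and $a=b/2$ respectively. Twice the sum of these two constants is $\Lambda$, which proves the first claim.

For the second claim, take an $L_2(\mu)$-orthonormal basis $e_1,\dots,e_{d'}$ of the span of $\mathcal G-g^*$, where $d'\le d$. Let $S\in\mathbb R^{d'}$ have coordinates $m^{-1}\sum_i\sigma_ie_k(W_i)$. For a constant weight $w>0$,

$$
\Gamma_m(\mathcal G-g^*,w)\le\mathbb E\sup_{\beta\in\mathbb R^{d'}}\big(\langle\beta,S\rangle-w|\beta|^2\big)=\frac{\mathbb E|S|^2}{4w}\le\frac d{4wm}.
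$$

Taking $w=\lambda/(4\Lambda)$ gives the bound $\Lambda^2d/(\lambda m)$. ∎
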